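# Spline-MCP Under Standard Gaussian Design: The Oracle Property Can Reach One Group of Order n³ Features and No More

Claude

*Autonomous unpublished manuscript*

The spline-MCP of Guo, Hu, Jing, and Zhang combines the minimax concave penalty (MCP) with a penalty on squared second differences. We determine how large the true model can be if this estimator is to equal the oracle estimator. The setting has $n$ observations, $p$ independent standard normal covariates, normal errors, and one group of $s$ consecutive relevant features away from the two ends. The concavity condition in the existing theorems confines them to $s=O(n)$. We show that the actual limit is of order $n^3$. For every coefficient profile, noise level, and nonrandom smoothing parameter, the probability that some choice of the MCP parameters makes the oracle estimator a global minimizer is at most $Cn/s^{1/3}+Ce^{-cn}$. Conversely, when $n\le s=o(n^3)$, $\log^4p=o(n)$, and the noise is small enough, an explicit tuning gives the oracle property on a class of smooth profiles. The end coefficients of these profiles must match the tuning to a relative error that is a small multiple of $n/s$, and we prove that this order of precision is necessary.

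KEY WORDS: Free boundary; Lower bound; Oracle property; Spline-MCP; Variable selection.

## 1. INTRODUCTION

Suppose that $n$ responses follow the linear model
$$Y=X\beta+\varepsilon ,$$
where the $p$ columns of $X$ have a natural order. The vector $\beta$ vanishes outside an unknown set $O$ of size $s$ and varies smoothly along the order. For such data, Guo et al. (2016) proposed the spline-MCP, which minimizes
$$M(b)=\frac1{2n}\|Y-Xb\|^2+\sum_j\rho(b_j;\lambda_1,\gamma)+\frac{\lambda_2}{2}\|Lb\|^2 .\tag{1}$$
Here $(Lb)_j=b_{j-1}-2b_j+b_{j+1}$ at each interior index, and
$$\rho(t;\lambda_1,\gamma)=\lambda_1\int_0^{|t|}\{1-x/(\gamma\lambda_1)\}_+\,dx$$
is the MCP of Zhang (2010). Their Theorems 2 and 3 give conditions under which the estimator selects $O$ and equals the oracle estimator
$$\hat\beta^o=\arg\min_b\Big\{\frac1{2n}\|Y-Xb\|^2+\frac{\lambda_2}2\|Lb\|^2:\ b_j=0\text{ for }j\notin O\Big\}.$$

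Two observations raise the question of how far these theorems can be improved.

1. The simulations of Guo et al. have $s=79$ and $n=71$, and selection is nearly exact in several of them. Because of the spline penalty, $\hat\beta^o$ can be accurate even when $s$ is far larger than $n$. Counting parameters therefore sets no limit on $s$.

2. When $s\gg n$, the fit pools information over at least about $s/n$ neighbors. Exact selection nevertheless requires each end of a group to be placed at exactly the right index. The two demands must eventually conflict.

In this article we locate the conflict for a standard Gaussian design and a single group. The existing theorems stop at $s$ of order $n$. A much more concave penalty can keep the oracle property up to order $n^3$, and beyond that order it fails for every profile. If one tuning has to serve two signals whose amplitudes differ by a small fraction $\delta$, the limit is of order $\min(n/\delta,n^3)$.

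The closest earlier work is that of Huang et al. (2011), who proved oracle theorems for the MCP with a Laplacian penalty. They use the same concavity condition as Guo et al. Hebiri and van de Geer (2011) saw in simulations that the smooth-lasso can recover smooth vectors with $s>n$. The selection results of Wainwright (2009) for the lasso and of Jia and Yu (2010) for the elastic net need $n$ of order at least $s\log(p-s)$. We know of no earlier oracle theorem for (1) that covers $s/n\to\infty$ in our setting, and of no earlier necessary condition.

Two ideas in the proofs have precedents. The link between concave and $\ell_0$ penalties was studied by Zhang and Zhang (2012) and by Soubies, Blanc-Féraud, and Aubert (2015). The $\ell_0$ version of the penalty in (1) is a lattice form of the biharmonic Alt–Caffarelli functional, for which Grunau and Müller (2026) showed that a half-parabola is a global minimizer. We need a quantitative discrete version of that fact in one dimension, and prove it directly.

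Section 2 states the results and Section 3 discusses their scope. All proofs are in the Appendix.

## 2. SETTING AND MAIN RESULTS

The parameters $\lambda_1,\lambda_2,\gamma$ are positive throughout, and $\lambda_2$ is nonrandom. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Condition A.** The entries of $X$ are independent $N(0,1)$ variables. The error $\varepsilon\sim N(0,\sigma^2I)$, $\sigma\ge0$, is independent of $X$. The support $O$ of $\beta$ consists of $s$ consecutive indices and has at least $s$ indices on each side.

This is the design of Case 1 in the simulations of Guo et al. For notation only, we shift the labels so that $O=\{1,\dots,s\}$. Let $J$ be the $O\times O$ block of $L^TL$. The event of interest is
$$\mathcal E(\lambda_1,\lambda_2,\gamma)=\{\hat\beta^o\text{ has support }O\text{ and is a global minimizer of }M\}.$$

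### 2.1 The Range of the Existing Theorems

Each of Conditions B1 and C1 of Guo et al. implies
$$\gamma\,\lambda_{\min}(X_O^TX_O/n+\lambda_2J)\ge1.\tag{2}$$

**Proposition 1.** Suppose Condition A holds, and fix $\lambda_2$. The probability that $\hat\beta^o$ has support $O$ and is a local minimizer of $M$ for some $(\lambda_1,\gamma)$ satisfying (2) is at most $\{\pi(n+3)/(s+1)\}^4$.

Thus no weakening of the other conditions can take those theorems past $s=O(n)$.

### 2.2 A Lower Bound for Every Profile

**Theorem 1.** Suppose Condition A holds. For every $\beta$, $\sigma$, and $\lambda_2$,
$$P\Big\{\bigcup_{\lambda_1,\gamma}\mathcal E(\lambda_1,\lambda_2,\gamma)\Big\}\le C\Big(\frac{n^3}{s}\Big)^{1/3}+Ce^{-cn}.$$

The union is inside the probability, so $\lambda_1$ and $\gamma$ may be chosen from the data, even with knowledge of $\beta$. If $\lambda_2$ is also chosen from a fixed finite grid, the bound is multiplied by the size of the grid. The theorem covers noiseless data and arbitrarily strong signals.

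The proof has two parts. Global optimality forces both $|\hat\beta^o_1|$ and $|\hat\beta^o_s|$ to equal
$$\tau=\lambda_1\sqrt{\gamma/\lambda_2}\tag{3}$$
up to a relative error of order at most $n/s$. The randomness of the design separates these two numbers by a relative amount of order at least $n^{-2}$. The two statements are compatible only if $s=O(n^3)$.

### 2.3 Profiles That Attain the Bound

**Condition B.** For given $\tau>0$, $\delta\ge0$, and $R\ge1$,
$$\beta_j=\tau\,\frac{j(j+1)(s+1-j)(s+2-j)}{2s(s+1)}\,f\Big(\frac j{s+1}\Big),\qquad j\in O .$$
Here $f:\mathbb R\to[1/R,R]$ has its first six derivatives bounded by $R$, and $|f(0)-1|\le\delta$, $|f(1)-1|\le\delta$.

These are smooth bumps that leave zero quadratically, with both end coefficients close to $\tau$. The quartic factor vanishes at $j=-1,0,s+1,s+2$.

**Theorem 2.** For each $R\ge1$ there are constants $c_0,C_0,C$, depending only on $R$, with the following property. Suppose Conditions A and B hold with
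$$s\ge n,\qquad \log^4p\le c_0n,\qquad \delta\le c_0\frac ns,\qquad \sigma\sqrt{\frac{\log^5p}{n}}\le c_0\,\tau\,\frac sn .\tag{4}$$
Take an integer $h$ between $C_0s/n$ and $2C_0s/n$, and set
$$\lambda_2=h^4,\qquad \gamma=1/(10\lambda_2),\qquad \lambda_1=\sqrt{10}\,\lambda_2\tau .$$
Then, with probability at least $1-C\{(s/n^3)^2+1/p\}$, the oracle estimator is the unique global minimizer of $M$ and $\operatorname{sgn}(\hat\beta^o)=\operatorname{sgn}(\beta)$.

The tuning satisfies (3). It uses $\tau$ and the order of magnitude of $s$, but neither $f$ nor the location of the group. When $s\gg n\log^{5/2}p$, the smallest coefficient may lie far below $\sigma/\sqrt n$. The signal as a whole is strong, however, since its largest coefficient is of order $\tau s^2$.

### 2.4 The Precision Required of the Tuning

The restriction on $\delta$ in (4) is severe. The next result shows that its order cannot be improved for any profile.

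**Theorem 3.** Suppose Condition A holds, $n$ exceeds an absolute constant, and $0<\delta\le1$. Fix $\sigma$ and nonrandom $(\lambda_1,\lambda_2,\gamma)$. If $\mathcal E(\lambda_1,\lambda_2,\gamma)$ has probability at least $0.9$ under both $\beta$ and $(1+\delta)\beta$, then $s\le Cn/\delta$.

In particular, once $s/n$ is large, doubling the signal destroys the oracle property of a tuning that had it.

Let $s^*(n,\delta)$ be the supremum of those $s$ for which some $p$, $\sigma$, $\beta$ satisfying Condition A, and some nonrandom tuning, make both probabilities in Theorem 3 at least $0.9$. Theorems 1 and 3 bound $s^*$ from above. Theorem 2 with $p=3s$, $\sigma=0$, and $f\equiv1$ or $f\equiv1+\delta$ bounds it from below.

**Corollary 1.** For all sufficiently large $n$ and all $0\le\delta\le c$,
$$c\min(n/\delta,\,n^3)\le s^*(n,\delta)\le C\min(n/\delta,\,n^3).$$

## 3. DISCUSSION

In our setting, the range $s=O(n)$ cannot be enlarged if the tuning must tolerate a fixed relative uncertainty in the signal. Greater precision buys a proportional increase in $s$, up to order $n^3$.

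This barrier belongs to the estimator and is not a lack of information. For example, if $\sigma=0$, $f\equiv1$, and $\tau$ is known, one observation identifies $O$ almost surely.

Theorems 1 and 3 concern global minimizers and equality with $\hat\beta^o$, which is the conclusion in the theorems of Guo et al. They do not cover a minimizer that has support $O$ but differs from $\hat\beta^o$. They also leave room for approximate selection, which is what sensitivity and specificity measure.

On the event in Theorem 2, the minimizer can be found by comparing the oracle fits on all $O(p^2)$ intervals. We do not claim that a path algorithm finds it. Correlated designs and several groups remain open.

## APPENDIX

An event holds *typically* if it fails with probability at most $Ce^{-cn}$. Vectors in $\mathbb R^O$ are extended by zero, $X_j$ is the $j$th column of $X$, $e_j$ is a coordinate vector, and $(\nabla d)_j=d_{j+1}-d_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and $0$ outside $(-1/2,1/2)$. We use four standard facts.

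**(F1)** For fixed $d$, typically $\|Xd\|\le2\sqrt n\|d\|$. A fixed convex combination of $\chi^2_n$ variables is typically at most $4n$. The singular values of an $n\times k$ standard normal matrix, $k\ge n$, typically lie within $3\sqrt n/2$ of $\sqrt k$ (Davidson and Szarek 2001).

**(F2)** Let $\mathcal T$ be a set of unit vectors whose width $E\sup_{d\in\mathcal T}g^Td$, with $g$ standard normal, is at most $\sqrt n/4$. Then typically $\inf_{d\in\mathcal T}\|Xd\|\ge\sqrt n/2$ (Gordon 1988).

**(F3)** If $Z$ is a nonzero polynomial of degree at most two in a standard normal vector, then $P\{|Z|\le t(EZ^2)^{1/2}\}\le C\sqrt t$ (Carbery and Wright 2001).

**(F4)** If $Z$ is normal, then $P(|Z|\le t)\le Ct/\max\{|EZ|,\operatorname{sd}(Z)\}$. If $EZ=0$ and $t\ne0$, then $P(|Z-t|\le\epsilon|t|)\le\epsilon$. Both follow by bounding the density, with symmetry used when $\epsilon>1/2$.

Define
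$$F(b)=\frac{\|Y-Xb\|^2}{n\lambda_2}+\|Lb\|^2,\qquad \|d\|_*^2=\frac{\|Xd\|^2}{n\lambda_2}+\|Ld\|^2 .$$
With $\tau$ as in (3),
$$2M(b)/\lambda_2\le F(b)+\tau^2\|b\|_0,\tag{A.1}$$
with equality if every nonzero $|b_j|$ is at least $\gamma\lambda_1$. If $\hat\beta^o$ has support $O$ and is a local minimizer of $M$, then $\rho'(\hat\beta^o_j)=0$ on $O$, so $|\hat\beta_j^o|\ge\gamma\lambda_1$ there. Hence, on $\mathcal E$, the vector $\hat\beta^o$ minimizes $F+\tau^2\|\cdot\|_0$.

Put $v=L\hat\beta^o$, so that $v_0=\hat\beta^o_1$ and $v_{s+1}=\hat\beta_s^o$. Put $\theta_j=X_j^T(Y-X\hat\beta^o)/(n\lambda_2)$. The gradient of $F$ at $\hat\beta^o$ vanishes on $O$, so for every $d$,
$$F(\hat\beta^o+d)-F(\hat\beta^o)=\|d\|_*^2+2\ell(d)+2\ell'(d)-2\sum_{j\notin O}\theta_jd_j .\tag{A.2}$$
Here $\ell(d)=v_0(d_{-1}-d_0)+(v_1-v_0)d_0$, and $\ell'$ is its mirror image at the right end. Given $(X_O,\varepsilon)$, the $\theta_j$ with $j\notin O$ are independent $N(0,\varsigma^2)$, where $\varsigma=\|Y-X\hat\beta^o\|/(n\lambda_2)$.

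**Lemma A.1.** Let $\nu_1\le\dots\le\nu_s$ be the eigenvalues of $J$, with orthonormal eigenvectors $\phi_k$. For $j\in\{1,s\}$,
$$c(k/s)^4\le\nu_k\le\Big\{\frac{\pi(k+2)}{s+1}\Big\}^4,\qquad \phi_k(j)^2\le\frac{C\nu_k}s,\qquad (J^{-1})_{jj}\ge1-\frac4s .$$

*Proof.* We have $J=T^2+e_1e_1^T+e_se_s^T$, where $T$ is the tridiagonal matrix with rows $(-1,2,-1)$ and eigenvalues $4\sin^2\{\pi k/(2s+2)\}$. Interlacing and $\nu_s\le16$ give the first claim.

By symmetry, take $j=1$. Let $u=L\phi_k-\sqrt{\nu_k}\,\phi_k$. Then $u_0=\phi_k(1)$ and $\|u\|\le2\sqrt{\nu_k}$. On $O$, the eigenvalue equation reads $u_{i-1}+u_{i+1}=2u_i\cos\vartheta$, where $2\cos\vartheta=2-\sqrt{\nu_k}$. Therefore $u_0=2u_i\cos(i\vartheta)-u_{2i}$ for $2\le2i\le s+1$. Squaring and averaging over $i$ gives the second claim.

Finally, $(J^{-1})_{11}=\sup_{b\in\mathbb R^O}(Lb)_0^2/\|Lb\|^2$. The vectors $Lb$ fill the orthogonal complement of the linear sequences on $\{0,\dots,s+1\}$. So $1-(J^{-1})_{11}$ is the leverage of an endpoint in a straight-line fit, which is $2(2s+3)/\{(s+2)(s+3)\}\le4/s$. ∎

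### Proof of Proposition 1

Call the stated bound $\epsilon$. We may assume $s>n$. The span of $\phi_1,\dots,\phi_{n+1}$ contains a nonzero vector in the kernel of $X_O$, so (2) gives $1/(\gamma\lambda_2)\le\nu_{n+1}\le\epsilon$. Local optimality in coordinate $-1$ gives $\lambda_2|v_0-\theta_{-1}|\le\lambda_1$, while $|v_0|\ge\gamma\lambda_1$. Thus $v_0\ne0$ and $|v_0-\theta_{-1}|\le\epsilon|v_0|$. Apply (F4) given $(X_O,\varepsilon)$. ∎

### Proof of Theorem 1

We first prove three lemmas, in which $n$ and $s/n$ exceed a large constant. In this proof and that of Theorem 3, put
$$h=\min\{s,\max(s/n,\lambda_2^{1/4})\},\qquad \Lambda=n\max\{\lambda_2,(s/n)^4\},\qquad K=n\lambda_2I+X_OJ^{-1}X_O^T .$$
Then $h\ge s/n$. Also $\Lambda\ge nh^4$, with equality if $h<s$. The usual ridge identities are
$$\hat\beta^o=J^{-1}X_O^TK^{-1}Y,\qquad \Omega:=\Big(\frac{X_O^TX_O}{n\lambda_2}+J\Big)^{-1}=J^{-1}-J^{-1}X_O^TK^{-1}X_OJ^{-1},$$
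$$\min_{d'\in\mathbb R^O}\Big\{\frac{\|y+Xd'\|^2}{n\lambda_2}+\|Ld'\|^2\Big\}=y^TK^{-1}y .\tag{A.3}$$

**Lemma A.2.** Typically, $K\succeq c\Lambda I$ and at least $n/2$ eigenvalues of $K$ are at most $C\Lambda$. Also, for $g=J^{-1}e_j$ with $j\in\{1,s\}$, typically
$$\|Xg\|\le C\sqrt n\,s^{3/2},\qquad (Xg)^TK^{-1}Xg\le C/h,\qquad \Omega_{jj}\ge1-C/h .$$

*Proof.* Write $K=n\lambda_2I+\sum_k\xi_k\xi_k^T/\nu_k$, where the $\xi_k=X\phi_k$ are independent standard normal vectors. The terms with $k\le4n$ and (F1) give the lower bound. The terms with $k\le n/4$ have total rank at most $n/4$. The sum over $k>n/4$ typically has trace at most $Cn\Lambda$, so at most $n/4$ of its eigenvalues exceed $4C\Lambda$. This gives the upper bound.

By Lemma A.1, $(\phi_k^Tg)^2\le C/(s\nu_k)$, so $\|g\|^2\le Cs^3$. Split $g=g'+g''$, where $g'$ contains the components with $k\le s/h$. Then $\|Lg'\|^2\le C/h$ and $\|g''\|^2\le Ch^3$. By (A.3), $(Xg')^TK^{-1}Xg'\le\|Lg'\|^2$. By (F1), typically $(Xg'')^TK^{-1}Xg''\le Cnh^3/\Lambda\le C/h$. The bound on $\Omega_{jj}$ now follows from Lemma A.1. ∎

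**Lemma A.3.** Let $1\le T\le ch$. Outside an event of probability at most $C/T+Ce^{-cn}$, which does not depend on $(\lambda_1,\gamma)$, the event $\mathcal E(\lambda_1,\lambda_2,\gamma)$ implies $\tau\le2|v_0|$ and
$$\big||v_0|-\tau\big|\le CT\tau/h,\qquad \big||v_{s+1}|-\tau\big|\le CT\tau/h .$$

*Proof.* By symmetry it suffices to treat the left end. We compare $\hat\beta^o$ with three competitors for $F+\tau^2\|\cdot\|_0$.

First, deleting feature $1$ and refitting raises $F$ by $v_0^2/\Omega_{11}$. So typically $|v_0|\ge(1-C/h)\tau\ge\tau/2$.

Second, let $d_j=\chi(j/h)$. This vector has at most $h$ nonzero entries outside $O$, and $\|d\|^2\le Ch$, $\|Ld\|^2\le Ch^{-3}$. By (A.3), (F1), and Lemma A.2, typically some $d'\in\mathbb R^O$ satisfies
$$\|d+d'\|_*^2\le2\|Ld\|^2+2(Xd)^TK^{-1}Xd\le Ch^{-3}.$$
Put $Z=v_1-v_0-\sum_{j\le0}\theta_jd_j$. By (A.2), optimality requires $t^2\|d+d'\|_*^2+2tZ+\tau^2h\ge0$ for all real $t$. Hence $|Z|\le C|v_0|/h$. Given $(X_O,\varepsilon)$, the variable $Z$ is normal with mean $v_1-v_0$ and variance at least $\varsigma^2h/4$. By (F4), outside an event of probability $C/T$, this bound on $|Z|$ implies
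$$\max(|v_1-v_0|,\ \varsigma\sqrt h)\le T|v_0|/h .$$
Also $|\theta_0|\le\varsigma\sqrt h$ outside an event of probability $1/h\le C/T$.

Third, add feature $0$ and refit. By Lemma A.2 for the interval $O\cup\{0\}$, this typically lowers $F$ by at least $(1-C/h)(v_1-2v_0-\theta_0)^2$. The decrease cannot exceed $\tau^2$. Therefore $(1-2T/h)|v_0|\le(1+C/h)\tau$. ∎

**Lemma A.4.** For $\iota\in\{-1,1\}$ and $\eta>0$,
$$P\{v_0\ne0,\ |v_0-\iota v_{s+1}|\le\eta|v_0|\}\le C\{\eta\sqrt n\,(s/h)^{3/2}\}^{1/2}+Ce^{-cn}.$$

*Proof.* We resample the design in one direction near the left end. Let $m=\alpha h$, where the small constant $\alpha$ is chosen below. Put $\psi_j=\frac12j(j+1)\chi(j/m)$ on $O$ and $\kappa=\psi^TJ\psi$. The formula for $\psi$ vanishes at $j=-1,0$, so
$$\psi_1=1,\quad\psi_s=0,\quad\kappa\asymp m,\quad\|\psi\|\le Cm^{5/2},\quad\|J\psi\|\le Cm^{-3/2}.$$
Let $\varphi=J\psi/\|J\psi\|$. The standard normal vector $\xi=X\varphi$ is independent of the $\sigma$-field $\mathcal F$ generated by $X_O(I-\varphi\varphi^T)$ and $\varepsilon$. Write $x=X\psi=\zeta+\omega\xi$, where $\zeta$ is $\mathcal F$-measurable and $\omega=\varphi^T\psi=\kappa/\|J\psi\|\asymp m^{5/2}$.

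Put $\mu=\psi^TJ\beta$ and
$$U=XJ^{-1}(e_1-\iota e_s)-x/\kappa,\qquad \tilde Y=Y-\mu x/\kappa,\qquad G=(K-xx^T/\kappa)^{-1}.$$
These are $\mathcal F$-measurable. Indeed, $J^{-1}(e_1-\iota e_s)-\psi/\kappa$ and $\beta-\mu\psi/\kappa$ are orthogonal to $\varphi$, and the positive semidefinite matrix $J^{-1}-\psi\psi^T/\kappa$ annihilates $\varphi$. Define
$$A=U^TGx-1,\qquad B=\tilde Y^TGx-\mu,\qquad D=\kappa+x^TGx,\qquad a=U^TG\tilde Y+\mu/\kappa .$$
The Sherman–Morrison formula gives
$$K^{-1}Y=G\tilde Y-(B/D)Gx,\qquad D\,(v_0-\iota v_{s+1})=aD-AB .\tag{A.4}$$

Typically $\|\xi\|\le2\sqrt n$ and $\|x\|+\|\zeta\|\le C\sqrt n\,m^{5/2}$. Then $\|x\|^2/\kappa\le C\alpha^4\Lambda$, so $K^{-1}\preceq G\preceq2K^{-1}$ for small $\alpha$. Lemma A.2 now yields
$$\|G\|\le C/\Lambda,\qquad U^TGU\le C/h,\qquad\|U\|\le C\sqrt n\,s^{3/2},\qquad |U^TG\zeta|\le C\alpha^{5/2}.$$
Fix $\alpha$ so that the last bound is at most $1/2$. We also have $\|GU\|\le C\sqrt n\,h^{3/2}/\Lambda$. This follows from the bound on $\|U\|$ if $h=s$, and from the bound on $U^TGU$ with $\Lambda=nh^4$ otherwise.

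Expand in $\xi$:
$$A=A_0+u^T\xi,\qquad B=B_0+w^T\xi,\qquad D=D_0+2z^T\xi+\xi^TS\xi,$$
where $u=\omega GU$, $w=\omega G\tilde Y$, $z=\omega G\zeta$, and $S=\omega^2G$. Put $r=\sqrt n\,h^5/\Lambda\le h/\sqrt n$. The following $\mathcal F$-measurable bounds hold typically:
$$|A_0|\ge\tfrac12,\quad \|u\|\le Cr/h,\quad \|z\|+\|S\|_F\le Cr,\quad D_0+\operatorname{tr}S\le Ch,\quad \min_{\operatorname{rank}S'\le2}\|S-S'\|_F\ge cr .$$
The last holds because at least $n/2$ eigenvalues of $G$ are at least $c/\Lambda$.

Let $\Pi^2=E\{(aD-AB)^2\mid\mathcal F\}$. Then
$$\Pi^2=\{a(D_0+\operatorname{tr}S)-A_0B_0-u^Tw\}^2+\|2az-A_0w-B_0u\|^2+2\Big\|aS-\frac{uw^T+wu^T}2\Big\|_F^2 .$$
The third term gives $|a|r\le C\Pi$, and then $\|u\|\|w\|\le C\Pi$. The first term then gives $|B_0|\le C\Pi h/r$. The second gives $\|w\|\le C\Pi$.

Consequently, typically $|B|\le C\Pi h/r$, $D\asymp h$, and $\|Gx\|\le Crh^{-5/2}$. By (A.4), $\|K^{-1}Y\|\le C\Pi h^{-5/2}$, so
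$$|v_0|\le\|XJ^{-1}e_1\|\,\|K^{-1}Y\|\le C\sqrt n\,s^{3/2}h^{-5/2}\,\Pi .$$
Outside an event of probability $Ce^{-cn}$, the event in the lemma therefore implies $\Pi>0$ and $|aD-AB|\le C\eta\sqrt n(s/h)^{3/2}\Pi$. Apply (F3) given $\mathcal F$. ∎

We return to Theorem 1. We may assume that $n$ and $s/n^3$ are large. Take $T=(s/n^3)^{1/3}\le h^{1/3}$. Outside the exceptional event of Lemma A.3, the union in the theorem implies $v_0\ne0$ and $|v_0-\iota v_{s+1}|\le CT|v_0|/h$ for some $\iota$. Since $\sqrt n\,s^{3/2}h^{-5/2}\le n^3/s$, Lemma A.4 bounds the probability of the union by
$$C/T+C(Tn^3/s)^{1/2}+Ce^{-cn}\le C(n^3/s)^{1/3}+Ce^{-cn}.\qquad∎$$

### Proof of Theorem 2

By scaling, take $\tau=1$. Now $h$ is the integer in the theorem, and $c,C$ may depend on $R$ only. We choose a small $\eta$, then a large $C_0$, and then a small $c_0$. By (4), the last choice makes $n$ as large, and $h\log p/s$ as small, as we need. It also gives $pe^{-cn}\le1/p$. We may assume $s\le n^3$, so that
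$$h^2s^{-3/2}\le4C_0^2n^{-1/2}.\tag{A.5}$$

We need an interpolation inequality. On an interval $I$ of $H\ge3$ indices, with all differences taken inside $I$,
$$\max_I|\nabla d|\le CH^{-3/2}\|d_I\|+\sum_I|Ld| .\tag{A.6}$$
To see this, choose points in the first and last thirds of $I$ where $|d|\le CH^{-1/2}\|d_I\|$. They bound an average of $\nabla d$, and the sum bounds its oscillation.

Now cover all indices by such intervals with bounded overlap, and use $\max_I|d|\le H^{-1/2}\|d_I\|+H\max_I|\nabla d|$. If $Ld=r+k$ and $V=\|d\|/H^2+\|r\|+\|k\|_1/\sqrt H$, we obtain
$$\|\nabla d\|\le CHV,\qquad\|\nabla d\|_\infty\le C\sqrt H\,V,\qquad\|d\|_\infty\le CH^{3/2}V.\tag{A.7}$$

**Lemma A.5.** The following hold outside an event of probability $C'\{(s/n^3)^2+1/p\}$, where $C'$ depends on $R,\eta,C_0$.

(i) $|v_0-1|$, $|v_{s+1}-1|$, and $|v_{j+1}-v_j|$ for $0\le j\le s$ are all at most $\eta/h$.

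(ii) $\hat\beta^o_j\ge c\min(j,s+1-j)^2$ for $j\in O$.

(iii) $|\theta_j|\le\eta/(h\log p)^2$ for $j\notin O$.

*Proof.* The formula in Condition B equals $\beta_j$ for $-1\le j\le s+2$. On this range its $k$th derivative in $j$ is $O(s^{2-k})$ for $k\le6$. Hence $L\beta$ satisfies (i) with $\eta/3$ in place of $\eta$. Also, $q=J\beta$ has $k$th differences $O(s^{-2-k})$ inside $O$ for $k=0,1,2$.

Put $Q=X_O^TX_O/n+\lambda_2J$ and $\bar Q=I+\lambda_2J$. By Lemma A.1, $\operatorname{tr}\bar Q^{-1}\le Cs/h\le Cn/C_0$. The unit vectors $d\in\mathbb R^O$ with $\lambda_2d^TJd\le1$ have width at most $(2\operatorname{tr}\bar Q^{-1})^{1/2}$. So (F2) gives typically $Q\succeq I/4$, and hence $Q\succeq\bar Q/5$. Write
$$\hat\beta^o=\beta-z+N,\qquad z=\lambda_2Q^{-1}q,\qquad N=Q^{-1}X_O^T\varepsilon/n .$$

Given $X$, the covariance of $LN$ is at most $\sigma^2I/(n\lambda_2)$. By (4), $\|LN\|_\infty\le Cc_0/h$ with probability at least $1-C/p$.

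Since $z^TQz\le5\lambda_2^2\|q\|^2$, we have $\|Lz\|\le Ch^2s^{-3/2}$ and $\|Xz\|\le C\sqrt n\,h^4s^{-3/2}$. From $Jz=q-X_O^TXz/(n\lambda_2)$ and $\|X_O\|\le C\sqrt s$ we get $\|Jz\|\le C\sqrt h\,s^{-3/2}$. Apply (A.6) to the sequence $Lz$ on subintervals of $\{0,\dots,s+1\}$ of length $h$. Its increments are at most $Chs^{-3/2}$, which is below $\eta/(3h)$ by (A.5).

For (i) it remains to bound $(Lz)_0=z_1$, since $z_s$ is handled in the same way. Let $\Gamma$ be the matrix of $\bar Q^{1/2}Q^{-1}\bar Q^{1/2}$ in the basis $(\phi_k)$ if $Q\succeq\bar Q/5$, and zero otherwise. Then $\|\Gamma\|\le5$, and typically $z_1=\lambda_2Z$, where
$$Z=\sum_{k,l}\alpha_k\Gamma_{kl}\tilde q_l,\qquad \alpha_k=\frac{\phi_k(1)}{\sqrt{1+\lambda_2\nu_k}},\qquad \tilde q_l=\frac{\phi_l^Tq}{\sqrt{1+\lambda_2\nu_l}} .$$
Multiplying the vectors $X\phi_k$ by independent random signs preserves their joint law. It multiplies $\Gamma_{kl}$ by the product of the $k$th and $l$th signs. Averaging over the signs gives
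$$EZ^2\le25\Big(\sum_k|\alpha_k\tilde q_k|\Big)^2+50\max_k\alpha_k^2\,\|q\|^2 .$$
By Lemma A.1, $\alpha_k^2\le C/(s\lambda_2)$, so the second term is at most $C/(\lambda_2s^4)$. By the same lemma and the Cauchy–Schwarz inequality, the first is at most
$$\frac{C\operatorname{tr}\bar Q^{-1}}{s\lambda_2}\sum_k\frac{\lambda_2\nu_k(\phi_k^Tq)^2}{1+\lambda_2\nu_k}\le\frac C{h\lambda_2}\min_{q'\in\mathbb R^O}\{\|q-q'\|^2+\lambda_2\|Lq'\|^2\}.$$
The choice $q_j'=q_j\{1-\chi(j/h)-\chi((s+1-j)/h)\}$ bounds the minimum by $Ch/s^4$. Thus $E(\lambda_2Z)^2\le C(h/s)^4$, and
$$P\{\lambda_2|Z|>\eta/(3h)\}\le Ch^6/(\eta^2s^4)\le C'(s/n^3)^2.$$
This proves (i).

The bounds above make $\|L(\hat\beta^o-\beta)\|_\infty$ smaller than any prescribed constant. Summing twice from the nearer end, and using $\beta_j\ge c\min(j,s+1-j)^2$, gives (ii).

Finally, $\|Y-X\hat\beta^o\|\le\|Xz\|+\|\varepsilon\|$, so typically $\varsigma\le Cn^{-1/2}(s^{-3/2}+\sigma h^{-4})$. With probability at least $1-2/p$, $\max_{j\notin O}|\theta_j|\le2\varsigma\sqrt{\log p}$. Now (4) and (A.5) give (iii). ∎

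**Lemma A.6.** Let $1\le m\le s$ and $t\ge0$ satisfy $s/m+(1+t/m)\log p\le cn$. Typically, every $d$ with at most $t$ nonzero entries outside $O$ satisfies
$$\|d\|\le\max(2\|Xd\|/\sqrt n,\ m\|\nabla d\|).\tag{A.8}$$

*Proof.* By (F2), it suffices to bound the width of the set of such $d$ with $\|d\|=1$ and $m\|\nabla d\|\le1$. These vectors have $\|d\|_\infty\le Cm^{-1/2}$. The path Laplacian on $O$ has eigenvalues at least $(2k/s)^2$, $0\le k<s$. So $d_O$ lies in an ellipsoid of width at most $C\sqrt{s/m}$.

Let $\tilde d$ be the part of $d$ outside $O$. Let $\Xi=\max_I|\sum_{j\in I}g_j|/\sqrt{|I|}$ over all intervals, so that $E\Xi\le C\sqrt{\log p}$. Suppose that $\{\tilde d>y\}$ and $\{\tilde d<-y\}$ together have $n_1(y)$ elements in $n_2(y)$ maximal runs. Then
$$g^T\tilde d\le\Xi\int_0^\infty\sqrt{n_1(y)n_2(y)}\,dy\le\Xi\,\{\|\tilde d\|_1(\|\nabla\tilde d\|_1+2\|d\|_\infty)\}^{1/2}.$$
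Here $\|\tilde d\|_1\le\sqrt t$ and $\|\nabla\tilde d\|_1\le\sqrt{2t}/m+2\|d\|_\infty$. The right side is therefore at most $C\Xi\sqrt{1+t/m}$. ∎

We return to Theorem 2. Work on the event of Lemma A.5 and the typical events used below. Let $\Phi=F+\|\cdot\|_0$. Take any $b$ with $\Phi(b)\le\Phi(\hat\beta^o)$, and put $d=b-\hat\beta^o$. Steps 1–3 show that $d=0$.

*Step 1: localization.* Let $t$ count the nonzero entries of $b$ outside $O$, and let $t'$ count its zeros in $O$. Typically $\|\varepsilon\|^2\le4n\sigma^2$, so $t\le\Phi(\hat\beta^o)\le\Phi(\beta)\le Cs$.

Suppose (A.8) holds for $d$ with $m=\eta H$, where $H$ is an integer in $[h,2h\log p]$. Put $V=\|d\|/H^2+\|Ld\|$. By (A.7), $\|d\|/H^2\le2\|d\|_*+C\eta V$, so $V\le C\|d\|_*$. Lemma A.5 and (A.7) give
$$|\ell(d)|+|\ell'(d)|\le C(H/h)\sqrt H\,V,\qquad \Big|\sum_{j\notin O}\theta_jd_j\Big|\le4\eta\sqrt t\,V .$$
By Lemma A.5(ii), $\|d\|^2\ge ct'^5$, so $t'\le C(H+\sqrt H\,V)$. Insert these bounds and (A.2) into $F(b)-F(\hat\beta^o)+t-t'\le0$. The result is
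$$V^2+t\le CH^3/h^2 .$$

Since $t\le Cs$, Lemma A.6 permits $H=h\lceil\log p\rceil$. This gives $t\le Ch\log^3p$. With this bound and (4), Lemma A.6 permits $H=h$. Hence (A.8) holds with $m=\eta h$, and
$$t\le Ch,\qquad\|d\|_\infty\le Ch^2 .$$

*Step 2: the cost of moving an end.* By Lemma A.5(ii), there is a positive integer $W\le Ch$ with $b_j\ne0$ for $W\le j\le s+1-W$. Let $a$ be the largest index not exceeding $W$ with $b_{a-1}=b_a=0$. Since $t\le Ch$, it exists and $|a|\le Ch$. Let $n_-$ count the nonzero $b_j$ with $j<a$, and let $n_0$ count the zeros with $a<j\le W$. With $u=Lb$, the left end contributes
$$\mathcal L=\sum_{j<W}(u_j-v_j)^2+2\ell(d)+n_--a-n_0$$
to $\|Ld\|^2+2\ell(d)+2\ell'(d)+\|b\|_0-s$.

Put $\bar v_j=v_0+j(v_1-v_0)$. Let $\tilde v_j=\bar v_j$ for $j<0$ and $\tilde v_j=v_j$ for $j\ge0$. For $j<W$, both sequences are within $\eta(|j|+1)/h$ of $1$. Define $r_j=u_j-\tilde v_j1\{j\ge a\}$ for $j<W$.

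The sequence $y_j=\bar v_jb_{j+1}-\bar v_{j+1}b_j$ satisfies $y_j-y_{j-1}=\bar v_ju_j$, $y_{a-1}=0$, and $y_{-1}=-\ell(d)$. So $\ell(d)=-\sum_{j=a}^{-1}\bar v_ju_j$ if $a\le0$, and $\ell(d)=\sum_{j=0}^{a-1}\bar v_ju_j$ if $a>0$. Completing squares gives
$$\mathcal L=\sum_{j<W}r_j^2+n_--n_0+\begin{cases}\sum_{j=a}^{-1}(1-\bar v_j^2),&a\le0,\\[2pt] \sum_{j=0}^{a-1}\{v_j^2-1+2(\bar v_j-v_j)r_j\},&a>0.\end{cases}$$
In both cases the last term is at least $-C\eta a^2/h-\eta\sum_{j<W}r_j^2$.

Suppose $n_0\ge1$, and let $a+i$ be the last zero in $(a,W]$. By the choice of $a$, no two zeros in $[a,W]$ are adjacent, so $i\ge2n_0$. Moreover,
$$0=b_{a+i}=\sum_{j=a}^{a+i-1}(a+i-j)(\tilde v_j+r_j).$$
The Cauchy–Schwarz inequality yields, for small $\eta$,
$$\sum_{j<W}r_j^2\ge(1-C\eta)^2\,\frac{3i(i+1)}{2(2i+1)}\ge\frac43n_0 .$$
Whether or not $n_0\ge1$, we conclude that
$$\mathcal L\ge\frac15\sum_{j<W}r_j^2+n_--C\eta a^2/h .$$

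*Step 3: combining the ends.* Define $a'$, $n_+$, and $r_j$ for $j>s+1-W$ by reflection. Put $r_j=(Ld)_j$ for $W\le j\le s+1-W$. By (A.2), Step 2, and Lemma A.5(iii),
$$0\ge\frac{\|Xd\|^2}{nh^4}+\frac{\|r\|^2}5+n_-+n_+-C\eta\frac{a^2+a'^2}h-\frac{2\eta}{h^2}\sum_{j\notin O}|d_j| .\tag{A.9}$$

Put $V_0=\|d\|/h^2+\|r\|$ and $k=Ld-r$. The vector $k$ is supported on two runs, of lengths $|a|$ and $|a'|$. On each run it has constant sign and modulus between $1/2$ and $2$.

The sum of $Ld$ over the left run is the difference of the values of $\nabla d$ at its two ends. Apply (A.6) to the two adjoining intervals of length $h$, in whose interiors $k=0$. This gives
$$|a|/2\le C\sqrt h\,V_0+\sqrt{|a|}\,\|r\|\le C\sqrt h\,V_0 .$$
The same holds for $a'$, so $\|k\|_1\le C\sqrt h\,V_0$. By (A.7), $\|\nabla d\|\le ChV_0$ and $\|d\|_\infty\le Ch^{3/2}V_0$.

By (A.8) with $m=\eta h$, the first two terms of (A.9) therefore sum to at least $cV_0^2$. Also,
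$$\sum_{j\notin O}|d_j|\le\sqrt{n_-+n_+}\,\|d\|+(|a|+|a'|)\|d\|_\infty\le h^2(n_-+n_++CV_0^2).$$
Thus (A.9) gives $0\ge(c-C\eta)V_0^2$. For small $\eta$ this forces $d=0$, so $\hat\beta^o$ is the unique minimizer of $\Phi$.

*Step 4: return to the MCP.* Almost surely $X$ is injective on the kernel of $L$, so $M$ is coercive and has a minimizer $\hat b$. With probability at least $1-C/p$, all columns have $\|X_j\|^2\le4n$. Then, on $0<|b_j|<\gamma\lambda_1$,
$$\partial^2M/\partial b_j^2\le4+6\lambda_2-10\lambda_2<0 .$$
No coordinate of $\hat b$ can lie in this range, so (A.1) is an equality at $\hat b$. Hence
$$\Phi(\hat b)=2M(\hat b)/\lambda_2\le2M(\hat\beta^o)/\lambda_2\le\Phi(\hat\beta^o),$$
and $\hat b=\hat\beta^o$. The signs are correct by Lemma A.5(ii). ∎

### Proof of Theorem 3

Choose the constant $T$ and the lower bound on $n$ so that the exceptional probability in Lemma A.3 is at most $0.01$. We may assume that $s/n$ is large enough for that lemma to apply. Write $\eta=CT/h$ for its relative error.

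Under the signal $t\beta$, we have $v_0=t\mu+N$, where $\mu$ depends only on $X$ and $N$ is linear in $\varepsilon$. The pairs $(X,\varepsilon)$ and $(X,-\varepsilon)$ have the same law. So, with probability at least $1-4(0.11)=0.56$, all four numbers $|\mu\pm N|$ and $|(1+\delta)\mu\pm N|$ are within $\eta\tau$ of $\tau$. On this event the same is true of $|\mu|+|N|$ and $(1+\delta)|\mu|+|N|$. Hence $\delta|\mu|\le2\eta\tau$.

If $\eta\le\delta/12$, the event implies $\big||N|-\tau\big|\le\tau/4$. Given $X$, the variable $N$ is centered normal, so (F4) bounds this probability by $1/2$. This is a contradiction. Therefore $\eta>\delta/12$, and $s/n\le h\le C/\delta$. ∎
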